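# A short proof of the information bound on fluctuations under feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an underdamped Brownian particle in one dimension, controlled through finitely many noisy measurements. Ito and Sano bounded its violation of the fluctuation-dissipation theorem (FDT) by the mutual information and the entropy change, and deduced a cooling limit for steady states. We prove both bounds by comparing the particle with one whose friction has the opposite sign. The proof uses no time reversal, heat functional, Harada–Sasa equality, or Fokker–Planck equation. We assume a locally bounded force, bounded mean-square velocity and force, and an integrable entropy change. We also correct the printed sign of the entropy term. Changing one constant in the proof gives a sharper cooling limit, which a solvable model approaches.

## I. Introduction

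A controller that observes a system can reduce its entropy, by an amount limited by what it has learned. At inverse temperature $\beta=(k_{\rm B}T)^{-1}$ this is expressed by

$$
\beta\left(\langle W\rangle-\Delta F\right)\ge-\langle I\rangle, \tag{1}
$$

where $W$ is the work done on the system, $\Delta F$ is the change of free energy, and $\langle I\rangle$ is the mutual information of the measurement [1–3].

In cold damping, feedback is used to suppress the thermal motion of a particle [4]. Ito and Sano [5] showed how measurement errors limit this technique. They bounded the FDT violation of a Langevin system by the mutual information, and obtained a lower bound on the effective temperature.

We know of two routes to their result. The first, taken in Ref. [5], constructs a time-reversed process and proves a detailed fluctuation theorem for the heat. This gives a second law with feedback. The mean heat must then be converted into the FDT violation, by the Harada–Sasa equality [6] or, more briefly, by stochastic calculus [7]. The second route is the entropy balance, developed in various forms in Refs. [8–10]. Between measurements, one differentiates the entropy of the conditional distribution along the Fokker–Planck equation, integrates by parts, and completes a square. One then adds the entropy jumps at the measurements and removes the conditioning. This calculation needs smoothness and decay of all the intermediate distributions.

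Here we reverse the friction and let time run forward. The mean logarithm of the resulting likelihood ratio is already the correlation term of the FDT violation, up to sign. The logarithm of the expansion of phase-space volume is the response term. One application of Jensen's inequality therefore gives the bound, for all the measurements at once and without any intermediate distribution.

The closest earlier idea is that of Rosinberg, Tarjus, and Munakata [11], who reversed the friction to obtain an integral fluctuation theorem for the heat. The cancellation of the measurement probabilities against $e^{-I}$ is due to Sagawa and Ueda [1] and is also used in Ref. [5]. The role of phase-space volume in cold damping goes back to Kim and Qian [4]. Our contribution is to combine reversed friction with Liouville's formula at fixed noise, which leads directly to the FDT bound.

## II. System and feedback protocol

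The particle moves on a line or a circle. For $0\le t\le\tau$, its state $\Gamma=(x,v)$ obeys

$$
\dot x=v,\qquad m\dot v=-\gamma v+F(t,x,y)+\epsilon f_p(t)+\xi(t). \tag{2}
$$

Here $\epsilon f_p$ is a probe force, and $B(t)=\int_0^t\xi(s)\,ds$ is a Brownian motion of variance $2\gamma t/\beta$. The relaxation time is $t_r=m/\gamma$.

At times $0\le t_1\le\dots\le t_n\le\tau$, outcomes $y_i$ are drawn with probabilities $p_i(y_i|\Gamma(t_i))$. We write $y=(y_1,\dots,y_n)$. The force may depend on $y_i$ only for $t\ge t_i$, and future increments of $B$ are independent of past states and outcomes.

Let $\rho_0$ be the initial density. Let $\mathcal P_y^\epsilon$ be the distribution of the trajectory $\hat\Gamma$ of Eq. (2) when $y$ is held fixed. As in Ref. [5], averages over the controlled process are

$$
\langle A\rangle_\epsilon=\int dy\int d\Gamma_0\,\rho_0(\Gamma_0)\int\mathcal P^\epsilon_y(d\hat\Gamma|\Gamma_0)\;A\,\prod_i p_i(y_i|\Gamma(t_i)), \tag{3}
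$$

with sums in place of integrals for discrete outcomes. We omit the subscript when $\epsilon=0$.

Let $p_i(y_i)$ be the marginal distribution of the $i$-th outcome and $\rho_\tau$ the final density. We set

$$
I_i=\ln\frac{p_i(y_i|\Gamma(t_i))}{p_i(y_i)},\qquad
\Delta\phi=\ln\frac{\rho_0(\Gamma(0))}{\rho_\tau(\Gamma(\tau))}. \tag{4}
$$

Their averages are the mutual information and the entropy change of the particle.

The response function is defined by

$$
\left.\frac{\partial\langle v(t)\rangle_\epsilon}{\partial\epsilon}\right|_{\epsilon=0}=\int_0^t ds\,R(t;s)f_p(s),\qquad R(t;t)=\frac12R(t;t-0). \tag{5}
$$

We read $R(t;t-0)$ as $\lim_{h\downarrow0}h^{-1}\int_{t-h}^tR(t;s)\,ds$. This agrees with the one-sided limit whenever the latter exists.

Reference [5] leaves regularity conditions implicit. We use the following ones.

1. The force is measurable and, for each $y$, bounded on bounded sets of $(t,x)$.
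2. The motion exists on $[0,\tau]$, and $\langle v^2\rangle$ and $\langle F^2\rangle$ are bounded there.
3. The variable $\Delta\phi$ is integrable.

The force may be nonlinear, nonconservative, or discontinuous, and the measurement errors are arbitrary.

## III. Main result

Under conditions 1–3, the integrated FDT violation satisfies

$$
\Omega_\tau\equiv\beta\gamma\int_0^\tau dt\left[\langle v(t)^2\rangle-\frac2\beta R(t;t)\right]\ \ge\ -\langle\Delta\phi\rangle-\sum_i\langle I_i\rangle. \tag{6}
$$

This is the main inequality of Ito and Sano. Their arXiv text prints $+\langle\Delta\phi\rangle$ together with the definition (4), although their detailed-balance relation requires the opposite sign convention. The sign must be as in Eq. (6): Case 1 below is a counterexample to the literal printed form. Their steady-state conclusions are unaffected.

The effective temperature is $T_{\rm eff}=\overline{\langle v^2\rangle}/[2k_{\rm B}R(t;t)]$, where the bar denotes the time average over $[0,\tau]$. We shall see that the denominator is constant. In a steady state, or over a period of a periodic state, $\langle\Delta\phi\rangle=0$. In that case we obtain their second inequality,

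$$
\frac{T_{\rm eff}-T}{T}\ge-jt_r,\qquad j=\frac1\tau\sum_i\langle I_i\rangle. \tag{7}
$$

Under the same conditions, the proof also gives the stronger bound

$$
T_{\rm eff}\ge\frac{T}{1+jt_r}. \tag{8}
$$

Bounds of the form (8) are known for linear Gaussian feedback with continuous measurement [9,12]. A related bound for general steady states is given in Ref. [13].

## IV. Proof

We may assume that every $\langle I_i\rangle$ is finite. We first take $F$ to be continuously differentiable in $x$, with locally bounded derivative, and remove this restriction at the end of the section.

We use the formula for shifting Gaussian noise, that is, Girsanov's theorem [14]. Adding a force $u(t,\Gamma)$ to an equation $m\dot v=G(t,\Gamma)+\xi$ multiplies the probability of a trajectory by

$$
Z_u=\exp\left[\frac{\beta}{2\gamma}\int_0^\tau u\,dB-\frac{\beta}{4\gamma}\int_0^\tau u^2\,dt\right], \tag{9}
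$$

where the first integral is an Itô integral. This is the ratio of the Gaussian weights of $\xi-u$ and $\xi$. For locally bounded measurable $G$ and $u$, it holds on the trajectories that stay finite up to time $\tau$. (Apply the theorem for bounded forces to trajectories inside a ball, and let the radius grow.)

**Reversing the friction.** Choose $u=2\gamma v$, which turns Eq. (2) at $\epsilon=0$ into

$$
\dot x=v,\qquad m\dot v=+\gamma v+F(t,x,y)+\xi(t). \tag{10}
$$

In the controlled process, $v$ is nonanticipating and square integrable. The Itô integral in Eq. (9) thus has mean zero, and

$$
\langle\ln Z_u\rangle=-\beta\gamma\int_0^\tau dt\,\langle v^2\rangle. \tag{11}
$$

Now fix $y$ and the noise in Eq. (10). In the translated variables $(x,v-B/m)$, it is an ordinary differential equation whose vector field has divergence $\gamma/m$. Its solution map $\Phi_{y,B}:\Gamma(0)\mapsto\Gamma(\tau)$ is one-to-one and, by Liouville's formula, has Jacobian $e^{\gamma\tau/m}$. Since $\rho_\tau$ is normalized,

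$$
\int d\Gamma_0\,\rho_\tau\big(\Phi_{y,B}(\Gamma_0)\big)\le e^{-\gamma\tau/m}, \tag{12}
$$

where the integral runs over the initial points whose solutions stay finite.

Insert $A=Z_ue^{-\Delta\phi-\sum_iI_i}$ into Eq. (3). The factor $Z_u$ replaces the dynamics by Eq. (10). The factor $e^{-\Delta\phi}$ replaces $\rho_0(\Gamma_0)$ by $\rho_\tau(\Gamma(\tau))$. Each $e^{-I_i}$ replaces $p_i(y_i|\Gamma(t_i))$ by $p_i(y_i)$. Writing $\mathbb E_B$ for the average over the noise in Eq. (10), we get

$$
\left\langle Z_ue^{-\Delta\phi-\sum_iI_i}\right\rangle
\le\int\prod_i dy_i\,p_i(y_i)\;\mathbb E_B\!\int d\Gamma_0\,\rho_\tau\big(\Phi_{y,B}(\Gamma_0)\big)
\le e^{-\gamma\tau/m}. \tag{13}
$$

The first step is an inequality only because it includes points where a cancelled factor vanishes. Jensen's inequality $\langle\ln A\rangle\le\ln\langle A\rangle$ and Eq. (11) now give

$$
\beta\gamma\int_0^\tau dt\,\langle v^2\rangle-\frac{\gamma\tau}{m}\ \ge\ -\langle\Delta\phi\rangle-\sum_i\langle I_i\rangle. \tag{14}
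$$

**The response.** Equation (14) is Eq. (6), because a unit impulse changes the velocity by $1/m$, so that $R(t;t)=1/(2m)$.

To check this familiar value in the presence of feedback, take $f_p=1$ on $[t-h,t]$ and zero elsewhere, and put $b=B(t)-B(t-h)$. Equations (3) and (9) give $\langle v(t)\rangle_\epsilon=\langle v(t)\,e^{\beta\epsilon b/2\gamma-\beta\epsilon^2h/4\gamma}\rangle$. We may differentiate under the average, since $b$ is Gaussian and $\langle v(t)^2\rangle$ is finite. Integrating Eq. (2) to express $v(t)$, we find

$$
\int_{t-h}^t ds\,R(t;s)=\frac{\beta}{2\gamma m}\left\langle b\left[mv(t-h)+b+\int_{t-h}^t(F-\gamma v)\,ds\right]\right\rangle=\frac hm+O(h^{3/2}). \tag{15}
$$

Indeed, the first term averages to zero by independence, the second is $\langle b^2\rangle=2\gamma h/\beta$, and the third is $O(h^{3/2})$ by the Cauchy–Schwarz inequality. This proves Eq. (6).

**The temperature.** We now have $k_{\rm B}T_{\rm eff}=m\overline{\langle v^2\rangle}$ and $\Omega_\tau=(\tau/t_r)(T_{\rm eff}/T-1)$. Setting $\langle\Delta\phi\rangle=0$ in Eq. (6) gives Eq. (7).

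For Eq. (8), use $u=2a\gamma v$ with a constant $a$. The right side of Eq. (11) is multiplied by $a^2$, and the divergence becomes $(2a-1)\gamma/m$. Equation (14) is replaced by

$$
\langle\Delta\phi\rangle+\sum_i\langle I_i\rangle\ge\frac{\tau}{t_r}\left(2a-1-a^2\frac{T_{\rm eff}}T\right). \tag{16}
$$

Since $a$ is arbitrary, $T_{\rm eff}>0$. Taking $a=T/T_{\rm eff}$ and $\langle\Delta\phi\rangle=0$ gives Eq. (8).

**Nonsmooth forces.** Differentiability entered only through the noise average of Eq. (12). By Eq. (9), that average reads

$$
\int d\Gamma_0\;\mathbb E^0_{\Gamma_0}\big[Z_F\,\rho_\tau(\Gamma(\tau))\big]\le e^{-\gamma\tau/m}, \tag{17}
$$

where $\mathbb E^0_{\Gamma_0}$ refers to Eq. (10) with $F=0$, started at $\Gamma_0$. For a force satisfying only condition 1, mollify in $x$ to obtain $F_k\to F$ almost everywhere, with uniform local bounds. In the force-free process, $x(t)$ has a density for $t>0$. Hence $\int_0^\tau(F_k-F)^2dt\to0$ almost surely, and $Z_{F_k}\to Z_F$ in probability. Fatou's lemma gives Eq. (17) for $F$. The same argument applies for every $a$. ∎

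## V. Models for relaxation and cold damping

The following examples are not needed for the proof. The first settles the sign in Eq. (6), and the second shows that Eq. (8) cannot be improved.

### Case 1

Take $F=-kx$ with $k>0$, and make no measurement. Start from the canonical distribution at temperature $\theta T$, where $0<\theta<1$. The distribution stays Gaussian and relaxes to the canonical one at temperature $T$.

The energy $E=(mv^2+kx^2)/2$ obeys $d\langle E\rangle/dt=-\gamma\langle v^2\rangle+\gamma/(\beta m)$. Therefore, as $\tau\to\infty$,

$$
\Omega_\tau=\beta\langle E(0)-E(\tau)\rangle\to\theta-1<0,\qquad\langle\Delta\phi\rangle\to-\ln\theta>0. \tag{18}
$$

The inequality $\Omega_\tau\ge+\langle\Delta\phi\rangle$ fails for large $\tau$. Equation (6) becomes the true statement $\theta-1\ge\ln\theta$.

### Case 2

We place the Gaussian protocol of Ref. [5] on a circle. The position is uniform and independent of the velocity, and $v(0)$ is a centered Gaussian of variance $\sigma^2$. The outcome $y$ is $v(0)$ plus an independent centered Gaussian error of variance $\sigma_{\rm err}^2$. The force $-\gamma'y$ acts for a time $\tau$, and the cycle is repeated.

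Fix $j>0$ and choose the error so that $\langle I\rangle=\frac12\ln(1+\sigma^2/\sigma_{\rm err}^2)=j\tau$. Given $y$, the velocity $v(0)$ then has mean $(1-e^{-2j\tau})y$ and variance $e^{-2j\tau}\sigma^2$. With $r=e^{-\tau/t_r}$, Eq. (2) gives

$$
v(\tau)=r\,v(0)-(1-r)\frac{\gamma'}{\gamma}\,y+\eta, \tag{19}
$$

where $\eta$ is an independent centered Gaussian of variance $(1-r^2)/(\beta m)$.

The gain $\gamma'=\gamma r(1-e^{-2j\tau})/(1-r)$ cancels the conditional mean. The distribution is then periodic if

$$
\beta m\sigma^2=\frac{1-r^2}{1-r^2e^{-2j\tau}}. \tag{20}
$$

As $\tau\to0$, the right side tends to $1/(1+jt_r)$. Moreover $\gamma'=O(1)$ and $\langle y^2\rangle=O(1/\tau)$, so $\langle[v(t)-v(0)]^2\rangle=O(\tau)$ throughout the cycle. Thus $T_{\rm eff}\to T/(1+jt_r)$, and Eq. (8) is approached at every information rate $j>0$.

## VI. Discussion

We have derived the bound of Ito and Sano from one change of the friction, one Jacobian, and Jensen's inequality. The exponential average in Eq. (13) is the one in their generalized Jarzynski equality, written in other variables: $-\ln Z_u-\gamma\tau/m$ equals $\beta$ times the heat given to the reservoir. The saving is that this identification is never needed. Liouville's formula bounds the average without a backward process, and Eq. (11) gives the velocity fluctuations without passing through the heat.

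Equation (13) uses only the normalization of $\rho_\tau$ and of $\prod_ip_i(y_i)$. The final density may therefore depend on $y$, provided $\Delta\phi$ remains integrable. This covers both the density conditioned on the outcomes and the density generated by a fixed protocol. Likewise, $\prod_ip_i(y_i)$ may be replaced by the joint distribution of the outcomes. The bounds then hold with the transfer entropy of Refs. [2,3], which never exceeds $\sum_i\langle I_i\rangle$.
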